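\documentclass{article}
\usepackage{amssymb,amsmath,natbib}
\usepackage[margin=1.15in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\cb}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{On the Predictability of Stochastic Gradient Descent\\ by Richardson Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richardson extrapolation combines the outputs of an algorithm for a few values of its hyperparameters in order to guess its output for another value. Its guarantees usually require the algorithm to be already close to its limit. We show that stochastic gradient descent can be extrapolated from runs that are too short to learn anything. We consider analytic problems with $d$ parameters, convex or not, under moment conditions on the gradients and over any bounded training time. We obtain four results: (1) the performance after $K$ steps of size $\gamma$ is approximately a function of $K\gamma$ and $\gamma\sqrt{Kd}$, which is holomorphic on a domain that does not depend on $d$; (2) a fixed linear combination of short runs, using $O(d^{1-c/\log(1/\varepsilon)})$ samples, predicts to precision $\varepsilon$ the performance obtained with $d$ samples or more, and with infinite data; (3) no estimator can improve on this exponent, except through the constant $c$; (4) after smoothing, prediction from polynomially fewer samples than parameters extends to non-analytic models, including neural networks with hidden layers of fixed size and arbitrary sub-Gaussian inputs.
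\end{abstract}

\section{Introduction}

Before paying for a large training run, one would like to know how well it will perform, and what could be reached with unlimited data. A common practice is to measure small runs and extrapolate the learning curve~\citep{cortes,kaplan}. The curve is usually assumed to have a parametric shape, such as a power law. Without such an assumption, it is not clear that small runs contain the required information.

Richardson extrapolation~\citep{richardson} is a natural tool for this question. It takes a linear combination of several outputs, with weights that do not depend on the problem, and leaves the algorithm untouched. \citet{bach} showed that it improves several learning and optimization methods through asymptotic expansions around their limits. He left open its non-asymptotic analysis and its extensions to stochastic algorithms and to non-convex problems.

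An expansion around the limit is only useful once the limit is near. With $d$ parameters and $n$ samples, the small quantity is typically $d/n$. Thus step-size extrapolation~\citep{talay,dieuleveut} and the jackknife~\citep{lin} refine an estimate that is already accurate. In this paper we consider the opposite situation, $n \ll d$, where in general no method can find a good parameter.

Let $x_K^\gamma$ be the output of $K$ steps of stochastic gradient descent (SGD) with step-size $\gamma$, and let $\varphi$ be a performance criterion, such as a test loss. For analytic problems, we prove that
$$
\varphi(x_K^\gamma) = \Psi\big(K\gamma,\ \gamma\sqrt{Kd}\,\big) + O\big(1/\sqrt{\min\{K,d\}}\big)
$$
when the two arguments are bounded. The function $\Psi$ is unknown, but it is bounded and holomorphic on a known domain, \emph{independent of the dimension}. This replaces the parametric assumption, and has three consequences:
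\begin{itemize}
\item Richardson extrapolation from $n \leqslant d$ samples predicts the result of longer runs, and the infinite-data limit, with error
$$
C\exp\Big(-c\, \frac{\log (2d)}{\log (2d/n)}\Big).
$$
Any fixed precision is therefore reached with polynomially fewer samples and gradient evaluations than the order $d$ needed for training (Section~\ref{sec:main}).
\item This rate is minimax optimal up to the constants, among all estimators with full access to the data (Section~\ref{sec:lower}).
\item When each loss depends on a bounded number of linear forms of the parameter, analyticity can be obtained by smoothing (Section~\ref{sec:smoothing}).
\end{itemize}

The closest earlier work is by \citet{kong}, who showed that the risk of the best linear predictor can be estimated from $o(d)$ samples; see also \citet{dicker}. They obtained an exponent of the same form for well-conditioned least-squares, gave lower bounds, and also treated logistic models with Gaussian inputs. Their idea of estimating a few low-order quantities and combining them through polynomial approximation is also at work here. Their estimators are built from the algebraic form of the model. Ours only observes the performance of SGD, needs neither convexity nor a model for the data, and also predicts runs on finite data.

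\section{Extrapolation on the Length of the Run}
\label{sec:length}

\subsection{Stochastic gradient descent}

Given independent and identically distributed observations $\xi_1,\xi_2,\dots$, we consider the recursion in $\rb^d$
$$
x_k^\gamma = x_{k-1}^\gamma - \gamma\, g(x_{k-1}^\gamma,\xi_k), \qquad x_0^\gamma=0,
$$
where the origin has been placed at the initialization. Let $F(x)=\E g(x,\xi)$. Typically $F$ is the gradient of the expected loss, but we do not use this. Training with infinite data corresponds to the flow $\dot x(t)=-F(x(t))$ with $x(0)=0$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$. Our assumption has two constants, $L\geqslant 1$ and $r\in(0,1]$.

\paragraph{Assumption (A).} The functions $g(\cdot,\xi)$ and $\varphi:\rb^d\to\rb$ extend holomorphically to the tube $\mathcal{T}=\{x\in\cb^d : \|\im x\|<r\}$. For all $x\in\mathcal{T}$ and all unit vectors $u,v\in\cb^d$,
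$$
|\varphi(x)|\leqslant 1, \qquad \|v^\top g(0,\xi)\|_{L^6}\leqslant L, \qquad \|v^\top g'(x,\xi)u\|_{L^6}\leqslant L .
$$

The bounds are imposed one direction at a time, so that a stochastic gradient typically has norm of order $\sqrt d$. Here are two examples where $L$ and $r$ do not depend on $d$.
\begin{itemize}
\item Least-squares regression, $f(x)=\frac12\E(a^\top x-b)^2$, when $b$ and the one-dimensional marginals of $a$ have bounded moments of order $12$. Since $\re f\geqslant -Lr^2/2$ on $\mathcal{T}$, the risk can be followed through $\varphi=\exp(-f-Lr^2/2)$.
\item Two-layer networks of fixed width with sine or error-function activations, fixed output weights and the square loss, for sub-Gaussian inputs and bounded labels. Here $\varphi$ is a multiple of the risk, which is not convex (see Appendix~\ref{app:smoothing}).
\end{itemize}

\subsection{An analytic scaling law}

We describe a run by its \emph{training time} $t$ and its \emph{noise level} $\sigma$:
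$$
t=K\gamma, \qquad \sigma=\gamma\sqrt{Kd}.
$$
They are the orders of magnitude of the displacements due to the mean gradient and to the noise. Both are of order one when $K$ is proportional to $d$ and $\gamma$ to $1/d$, which is the usual high-dimensional regime. Infinite data corresponds to $\sigma=0$. The following proposition is proved in Appendix~\ref{app:law}.

\begin{proposition}
\label{prop:law}
Assume (A) and let $R\geqslant 2$. There are constants $\rho\in(0,1]$ and $C$, depending only on $(L,r,R)$, with the following property. Let $\mathcal{U}=\{z\in\cb : {\rm dist}(z,[-R,R])<\rho\}$. There is a holomorphic function $\Psi$ on $\mathcal{U}^2$, with $|\Psi|\leqslant 1$, such that:
\begin{itemize}
\item For all $K\geqslant 1$ and $\gamma>0$ with $K\gamma\leqslant R$ and $\gamma\sqrt{Kd}\leqslant R$,
$$
\big\|\varphi(x_K^\gamma)-\Psi\big(K\gamma,\gamma\sqrt{Kd}\,\big)\big\|_{L^2}\leqslant \frac{C}{\sqrt{\min\{K,d\}}}.
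$$
\item For all $t\in[0,R]$, $|\varphi(x(t))-\Psi(t,0)|\leqslant C/\sqrt d$.
\end{itemize}
\end{proposition}

The reduction to two variables is a diffusion approximation, in the spirit of \citet{li}. Explicit high-dimensional limits are also known for structured models~\citep{saad,benarous,collins}. The new part is the dimension-free domain of analyticity. To obtain it, we run the recursion with complex values of $t$ and $\sigma$. Although the accumulated noise has norm of order one, it is small in each direction. The squared norm of the imaginary part of the iterate therefore has small fluctuations, and the iterates stay in $\mathcal{T}$ with high probability, for all $(t,\sigma)\in\mathcal{U}^2$ at once.

\subsection{Extrapolation weights}

Fix $\sigma$, that is, use the classical step-size $\gamma=\sigma/\sqrt{Kd}$, proportional to $1/\sqrt K$. Runs of lengths $N,4N,9N,\dots$ then give the values of $\Psi(\cdot,\sigma)$ at the times $h,2h,3h,\dots$, where $h=\sigma\sqrt{N/d}$. For $N\leqslant d$, their errors are of order $N^{-1/2}$. A finite difference of order $q$ reveals the $q$-th derivative as soon as $h^q\gg N^{-1/2}$, that is,
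$$
N\gg d^{1-1/(q+1)}.
$$
Each derivative at zero is thus accessible from a sublinear number of samples.

The target may lie outside the disc of convergence of the Taylor series, so we combine polynomial interpolation with a conformal change of variable. This is a standard device; the map we use appears in \citet{barvinok}. See Appendix~\ref{app:weights} for the proof and for explicit weights.

\begin{proposition}
\label{prop:weights}
With $R$, $\rho$ and $\mathcal{U}$ as above, let $H_0=\rho^2/(256R)$ and $\kappa=1-\frac12e^{-4R/\rho}$. For all $a,b\in[-R,R]$, $H\in(0,H_0]$ and integers $q\geqslant 1$, there are real weights $\beta_1,\dots,\beta_{2q}$ such that, for every holomorphic $\psi$ on $\mathcal{U}$ with $|\psi|\leqslant 1$,
$$
\Big|\psi(b)-\sum_{j=1}^{2q}\beta_j\,\psi\Big(a+\frac{jH}{2q}\Big)\Big|\leqslant \frac{5\kappa^q}{1-\kappa},
\qquad\mbox{and}\qquad
\sum_{j=1}^{2q}|\beta_j|\leqslant 2\Big(\frac{128R}{H}\Big)^q .
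$$
\end{proposition}

The growth of the weights reflects the ill-conditioning of analytic continuation \citep{demanet,trefethen}. For the population risk of ridge regression, this instability is studied in a recent preprint~\citep{left}. Here it is compensated by the precision $N^{-1/2}$ from Prop.~\ref{prop:law}.

\section{Extrapolation on the Noise Level}

The weights above predict a long run from short runs with the same noise level. A second extrapolation, now on $\sigma$, reaches the other noise levels, including zero.

\subsection{Predicting long runs and infinite data}
\label{sec:main}

Given positive integers $q$, $q'$ and $N$, we run SGD for each $i\in\{1,\dots,2q'\}$ and $j\in\{1,\dots,2q\}$ with
$$
K_j=Nj^2 \mbox{ steps of size } \gamma_{ij}=\frac{\sigma_i}{\sqrt{K_jd}}, \qquad\mbox{where } \sigma_i=1+\frac{iH_0}{2q'} .
$$
All runs read the beginning of the same sequence of $n$ observations. Let $y_{ij}$ be the value of $\varphi$ at the end of run $(i,j)$, measured with an error at most $1/\sqrt n$ in $L^2$. When $\varphi$ is the expectation of a loss bounded by one, $n$ test observations give this precision. Our prediction for a target $(t,\sigma)\in[0,R]^2$ is
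\begin{equation}
\label{eq:estimator}
\hat y(t,\sigma)=\sum_{i=1}^{2q'}\sum_{j=1}^{2q}\alpha_i\,\beta_{ij}\,y_{ij}.
\end{equation}
The weights come from Prop.~\ref{prop:weights}. For $(\beta_{ij})_j$ we use the order $q$ and $(a,b,H)=(0,t,H_i)$, with $H_i=2q\sigma_i\sqrt{N/d}$. For $(\alpha_i)$ we use the order $q'$ and $(a,b,H)=(1,\sigma,H_0)$.

The error is governed by the quantity
$$
Q=\frac{\log(2d)}{\log(2d/n)}, \qquad\mbox{that is,}\qquad n=(2d)^{1-1/Q}.
$$
The next proposition is our main result (see proof in Appendix~\ref{app:weights}).

\begin{proposition}
\label{prop:main}
Assume (A), and let $R\geqslant 2$ and $1\leqslant n\leqslant d$. There are constants $c,C>0$ depending only on $(L,r,R)$, and a choice of $(q,q',N)$ depending only on $(L,r,R,n,d)$, such that Eq.~(\ref{eq:estimator}) uses at most $CQ^2$ runs of length at most $n$ (with $\hat y=0$ if there is no run), and:
\begin{itemize}
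\item For all $K\geqslant n$ and $\gamma>0$ such that $t=K\gamma\leqslant R$ and $\sigma=\gamma\sqrt{Kd}\leqslant R$,
$$\|\hat y(t,\sigma)-\varphi(x_K^\gamma)\|_{L^2}\leqslant Ce^{-cQ}.$$
\item For all $t\in[0,R]$, $\|\hat y(t,0)-\varphi(x(t))\|_{L^2}\leqslant Ce^{-cQ}$.
\end{itemize}
\end{proposition}

\paragraph{Sublinear sample sizes.} For a precision $\varepsilon\leqslant 1/2$, and $d$ larger than a fixed power of $1/\varepsilon$, it suffices to have
$$
n=O\big(d^{1-c'/\log(1/\varepsilon)}\big)
$$
samples and $O(n\log^2(1/\varepsilon))$ gradient evaluations, with $c'>0$ depending only on $(L,r,R)$. Note that: (a) every run has training time at most $2\sqrt{n/d}$, which tends to zero, (b) the same runs serve for all targets, since only the weights depend on $(t,\sigma)$, and (c) when $F$ is the gradient of a strongly convex function, the flow converges exponentially fast, so that the value of $\varphi$ at the minimizer is reached by taking $t$ large, with a different dependence of the exponent on $\varepsilon$.

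\paragraph{Proportional sample sizes.} If $n=\delta d$ for a fixed $\delta\in(0,1]$, however small, the error is a negative power of $d$.

\subsection{Optimality}
\label{sec:lower}

One could hope to do better by opening the black box. The next proposition shows that this is not possible, already for a strongly convex quadratic objective and a known criterion (see proof in Appendix~\ref{app:lower}).

\begin{proposition}
\label{prop:lower}
Let $g(x,\xi)=x-\xi$, with $\xi\sim\mathcal{N}(\mu,I)$ and an unknown unit vector $\mu\in\rb^d$. Let $t>0$. There are a universal constant $d_0$ and a constant $C$ depending only on $t$ such that the following holds for $d\geqslant d_0$ and $1\leqslant n\leqslant d/64$. There is a criterion $\varphi$ such that (A) holds with $L=3$ and $r=1$ for all $\mu$, and such that every estimator $\hat y$ based on $\xi_1,\dots,\xi_n$ satisfies
$$
\sup_{\|\mu\|=1}\ \Prob_\mu\big(|\hat y-\varphi(x(t))|\geqslant e^{-CQ}\big)\geqslant \frac15 .
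$$
\end{proposition}

For small $\varepsilon$ and large $d$, the minimax sample complexity of prediction is therefore
$$
d^{1-\Theta(1/\log(1/\varepsilon))},
$$
and it is attained by Richardson extrapolation.

The same example separates prediction from learning. Every estimator $\hat\mu$ has worst-case risk $\E\|\hat\mu-\mu\|^2\geqslant 1-2n/d$ (see Appendix~\ref{app:lower}). This is almost the risk of the initialization, whereas the flow has risk $e^{-2t}$.

Analyticity cannot be replaced by a finite number of derivatives. In this Gaussian model, \citet[Theorem 2.2]{koltchinskii} show that the worst-case minimax squared error for functionals with $C^s$-norm at most one is at least a constant times $\min\{1,(d/n)^s\}$. It stays bounded away from zero for $n\leqslant d$.

\subsection{Smoothing non-analytic models}
\label{sec:smoothing}

We now consider losses of the form $\ell_\xi(A_\xi x)$, where $A_\xi\in\rb^{m\times d}$ and $m$ does not grow with $d$:
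$$
g(x,\xi)=A_\xi^\top\ell_\xi'(A_\xi x), \qquad \varphi(x)=\E\, h_\xi(A_\xi x).
$$

\paragraph{Assumption (B).} For some $B\geqslant 1$, we have $\E\exp(\|A_\xi u\|^2/B^2)\leqslant 2$ for all unit $u\in\rb^d$, the gradient $\ell_\xi'$ is $B$-Lipschitz with $\|\ell'_\xi(0)\|_{L^{12}}\leqslant B$, and $h_\xi$ is $B$-Lipschitz with $|h_\xi|\leqslant 1$.

\medskip

Logistic regression corresponds to $m=1$. For a neural network with input $a$, first-layer weights $W$ and remaining weights $w$, we take $A_\xi(W,w)=(Wa,w)$ and absorb the initialization into $\ell_\xi$. This covers any fixed depth and hidden widths, with sub-Gaussian inputs, bounded labels and a twice continuously differentiable loss. It requires activations that are bounded along with their first two derivatives, and that $w$ enters through a smooth clipping function.

For $\lambda>0$, the \emph{smoothed problem} replaces $\ell_\xi$ and $h_\xi$ by their convolutions with $\mathcal{N}(0,\lambda^2I)$ on $\rb^m$. The following is proved in Appendix~\ref{app:smoothing}.

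\begin{proposition}
\label{prop:smoothing}
Assume (B), and let $\varepsilon>0$ and $R\geqslant 2$. There are $\lambda,\eta\in(0,1)$ and $d_0$, depending only on $(\varepsilon,R,m,B)$, such that the following holds for $d\geqslant d_0$. Compute Eq.~(\ref{eq:estimator}) on the smoothed problem, with $n=\lceil d^{1-\eta}\rceil$ training observations and $n$ test observations. Then, for all targets in Prop.~\ref{prop:main}, it predicts the values $\varphi(x_K^\gamma)$ and $\varphi(x(t))$ of the original problem with error at most $\varepsilon$ in $L^2$.
\end{proposition}

\section{Conclusion}

Over bounded training times, the performance of SGD on analytic problems follows a two-variable law that is holomorphic uniformly in the dimension. Richardson extrapolation can therefore predict a run from polynomially cheaper ones, with an optimal number of samples up to the constant in the exponent.

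These results are about rates. Our constants deteriorate very quickly with $R$ and the weights are large, so we do not claim that Eq.~(\ref{eq:estimator}) is practical as it stands. It also predicts scalar criteria, and does not produce a trained parameter.

Three questions remain: (1) how the exponent depends on the training time, in particular for convex problems, (2) whether a similar law holds with several passes over the data, and (3) whether one can extrapolate jointly on the sample size and on the size of the model.

\appendix

\section{Preliminary estimates}

In Appendices A, B and C, the letters $c$ and $C$ denote positive constants that depend only on $(L,r,R)$ and may change from line to line.

\paragraph{Consequences of (A).} Let $\|\im x\|\leqslant r/2$, let $v,u_1,u_2,u_3$ be unit vectors, and let $j\in\{1,2,3\}$. Integration along the segment $[0,x]$, and Cauchy's formula on circles of radius $r/8$, give
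\begin{equation}
\label{eq:bounds}
\|v^\top g(x,\xi)\|_{L^6}\leqslant L(1+\|x\|), \qquad
\|v^\top g^{(j)}(x,\xi)[u_1,\dots,u_j]\|_{L^6}\leqslant C, \qquad
\|\varphi^{(j)}(x)\|\leqslant C .
\end{equation}
Since $g$ is real on $\rb^d$, integration from $\re x$ to $x$ gives, for real $v$,
\begin{equation}
\label{eq:imag}
\|v^\top\im g(x,\xi)\|_{L^6}\leqslant L\|\im x\| .
\end{equation}
By the theorems of Fubini and Morera, $F$ is holomorphic on $\mathcal{T}$ and its derivatives are the expectations of those of $g$. Hence $F$ and the noise $\tilde g=g-F$ satisfy the same bounds, up to a factor $2$.

\paragraph{A two-parameter recursion.} For $K\geqslant 1$ and $(t,\sigma)\in\cb^2$ with $|t|,|\sigma|\leqslant R+1$, consider
\begin{equation}
\label{eq:recursion}
X_k=X_{k-1}+G(X_{k-1},\xi_k), \qquad
G(x,\xi)=-\frac tK F(x)-\frac{\sigma}{\sqrt{Kd}}\,\tilde g(x,\xi),
\end{equation}
for $k\leqslant K$, with $X_0=0$ unless stated otherwise. For $t=K\gamma$ and $\sigma=\gamma\sqrt{Kd}$, this is exactly SGD.

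We identify $\cb^d$ with $\rb^{2d}$. A random vector $\Delta$ in $\rb^d$ or $\rb^{2d}$ is an \emph{increment of size $b$} if
$$
\|\E\Delta\|\leqslant \frac bK, \qquad\mbox{and}\qquad
\|v^\top(\Delta-\E\Delta)\|_{L^6}\leqslant\frac{b}{\sqrt{Kd}} \ \mbox{ for all unit } v .
$$
Summing squared coordinates and using Minkowski's inequality in $L^3$, this implies
\begin{equation}
\label{eq:norm}
\|\Delta\|_{L^6}\leqslant 3b/\sqrt K .
\end{equation}
For an adapted process, these conditions are understood conditionally on the past, on which $b$ may depend. By Eq.~(\ref{eq:bounds}), when $\|\im x\|\leqslant r/2$:
\begin{itemize}
\item $G(x,\xi)$ and its derivatives in $t$ and $\sigma$ have size $C(1+\|x\|)$;
\item $G^{(j)}(x,\xi)[u_1,\dots,u_j]$ has size $C\|u_1\|\cdots\|u_j\|$, for $j\in\{1,2,3\}$.
\end{itemize}

\begin{lemma}
\label{lem:moments}
Let $p\in[2,6]$. Let $(Z_k)$ and $(V_k)$ be adapted, with $V_k\geqslant 0$, and assume that $Z_k-Z_{k-1}$ has size $b_0(\|Z_{k-1}\|+V_{k-1})$ for $k\leqslant K$. Then, for a constant $C'$ depending only on $b_0$,
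$$
\max_{k\leqslant K}\|Z_k\|_{L^p}\leqslant C'\Big(\|Z_0\|_{L^p}+\max_{k<K}\|V_k\|_{L^p}\Big).
$$
\end{lemma}
\begin{proof}
Taylor's formula gives
$$
\|z+\delta\|^p\leqslant\|z\|^p+p\|z\|^{p-2}z^\top\delta+C'\big(\|z\|^{p-2}\|\delta\|^2+\|\delta\|^p\big).
$$
Take conditional expectations, and use Eq.~(\ref{eq:norm}) and Young's inequality. We get
$$
\E\|Z_k\|^p\leqslant(1+C'/K)\,\E\|Z_{k-1}\|^p+(C'/K)\,\E V_{k-1}^p ,
$$
and we iterate at most $K$ times.
\end{proof}

In particular, for real $(t,\sigma)$ and a real starting point $x$, we have $\|X_k\|_{L^6}\leqslant C(1+\|x\|)$ for all $k\leqslant K$.

\section{Proof of Prop.~\ref{prop:law} (scaling law)}
\label{app:law}

\subsection{Real parameters}

Fix $(t,\sigma)\in[-R,R]^2$. Let $P_Ku(x)=\E\, u(x+G(x,\xi))$ be the transition operator of Eq.~(\ref{eq:recursion}) on $\rb^d$. Define $u_k=P_K^k\varphi$ and $E_K(t,\sigma)=u_K(0)=\E\varphi(X_K)$.

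\paragraph{Derivatives of $u_k$.} Differentiate $X_k$ with respect to its starting point in unit directions $e_1,e_2,e_3$. Denote by $J^a$, $J^{ab}$ and $J^{123}$ the resulting first, second and third derivatives. Their increments are
\begin{gather*}
G'[J^a], \qquad G'[J^{ab}]+G''[J^a,J^b],\\
G'[J^{123}]+G''[J^{12},J^3]+G''[J^{13},J^2]+G''[J^{23},J^1]+G'''[J^1,J^2,J^3].
\end{gather*}
Applying Lemma~\ref{lem:moments} three times, with H\"older's inequality for the forcing terms, shows that $\|J^a\|_{L^6}$, $\|J^{ab}\|_{L^3}$ and $\|J^{123}\|_{L^2}$ are at most $C$. By the chain rule, the derivatives of $\varphi(X_k)$ of order at most three in these directions are bounded in $L^2$, uniformly in the starting point. They are uniformly integrable, so we may differentiate under the expectation:
\begin{equation}
\label{eq:u}
\|u_k^{(j)}(x)\|\leqslant C \qquad\mbox{for } x\in\rb^d,\ k\leqslant K,\ j\leqslant 3 .
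\end{equation}

\paragraph{Concentration.} The process $u_{K-k}(X_k)$ is a martingale going from $E_K(t,\sigma)$ to $\varphi(X_K)$. Write $u=u_{K-k}$, $x=X_{k-1}$ and $\Delta=X_k-x$, so that
$$
u(x+\Delta)=u(x)+u'(x)^\top\Delta+O(\|\Delta\|^2).
$$
Conditionally on the past, the linear term has variance at most $C(1+\|x\|)^2/(Kd)$. By Eq.~(\ref{eq:norm}), the remainder has second moment at most $C(1+\|x\|)^4/K^2$. Summing over $k$,
\begin{equation}
\label{eq:concentration}
\|\varphi(X_K)-E_K(t,\sigma)\|_{L^2}^2\leqslant C(1/d+1/K).
\end{equation}

\paragraph{Dependence on $K$.} For a function $u$ satisfying the bounds in Eq.~(\ref{eq:u}), let
$$
\mathcal{A}u(x)=-t\,u'(x)^\top F(x)+\frac{\sigma^2}{2d}\,\E\, u''(x)[\tilde g(x,\xi),\tilde g(x,\xi)] .
$$
A Taylor expansion and Eq.~(\ref{eq:norm}) give, for every $K$,
\begin{equation}
\label{eq:onestep}
|P_Ku(x)-u(x)-\mathcal{A}u(x)/K|\leqslant C(1+\|x\|)^3K^{-3/2}.
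\end{equation}
We have $\|\tilde g(x,\xi)\|_{L^2}\leqslant C\sqrt d\,(1+\|x\|)$ and $\|\tilde g(x,\xi)-\tilde g(y,\xi)\|_{L^2}\leqslant C\sqrt d\,\|x-y\|$, and thus
$$
|\mathcal{A}u(x)-\mathcal{A}u(y)|\leqslant C(1+\|x\|+\|y\|)^2\|x-y\| .
$$

For an integer $m\geqslant 1$, let $(X'_j)$ be the recursion with $mK$ in place of $K$, started at $x$. For $j\leqslant m$, summing its drifts and its orthogonal martingale increments gives $\|X'_j-x\|_{L^2}\leqslant C(1+\|x\|)/\sqrt K$. By the Cauchy--Schwarz inequality,
$$
|\E\mathcal{A}u(X'_j)-\mathcal{A}u(x)|\leqslant C(1+\|x\|)^3/\sqrt K .
$$
Summing Eq.~(\ref{eq:onestep}), with $mK$ in place of $K$, along these $m$ steps shows that $P_{mK}^mu$ satisfies the same estimate as $P_Ku$. Therefore
$$
|P_{mK}^mu(x)-P_Ku(x)|\leqslant C(1+\|x\|)^3K^{-3/2}.
$$
We insert this bound in the telescoping identity
$$
P_{mK}^{mK}\varphi-P_K^K\varphi=\sum_{k=0}^{K-1}P_{mK}^{mk}\,(P_{mK}^m-P_K)\,u_{K-1-k}
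$$
and evaluate at zero. Since the iterates have bounded third moments, $|E_{mK}-E_K|\leqslant C/\sqrt K$. Comparing both $E_K$ and $E_d$ with $E_{Kd}$, we obtain
\begin{equation}
\label{eq:universal}
|E_K(t,\sigma)-E_d(t,\sigma)|\leqslant C\big(K^{-1/2}+d^{-1/2}\big).
\end{equation}

\subsection{Complex parameters}

It remains to approximate $E_d$ by a bounded holomorphic function. We now take $K=d$, and let $z=(t,\sigma)$ vary in $\Omega=\mathcal{U}^2$, for some $\rho\leqslant 1$ to be chosen. The same observations are used for all $z$. Define
$$
Y_k(z)=\big(\im X_k(z),\ \rho\re X_k(z)\big)\in\rb^{2d}, \qquad
\tau=\min\Big\{k\leqslant d : \sup_{z\in\Omega}\|Y_k(z)\|>r/2\Big\},
$$
with $\tau=\infty$ if there is no such $k$. By induction, $X_k$ is well defined and holomorphic on $\Omega$ for $k\leqslant\min\{\tau,d\}$. The supremum can be taken over a countable set, so $\tau$ is a stopping time. We freeze all processes at time $\tau$, and prove that
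\begin{equation}
\label{eq:exit}
\Prob(\tau\leqslant d)\leqslant C/\sqrt d .
\end{equation}

\paragraph{A fixed value of $z$.} Let $k\leqslant\min\{\tau,d\}$ and $x=X_{k-1}(z)$. We have
$$
\im(tF)=\re t\,\im F+\im t\,\re F,
$$
and similarly for $\sigma\tilde g$, where $|\im t|,|\im\sigma|<\rho$. By Eq.~(\ref{eq:bounds}) and Eq.~(\ref{eq:imag}), the increment $\Delta=Y_k-Y_{k-1}$ has size
$$
C\big(\|\im x\|+\rho(1+\|x\|)\big)\leqslant C(\|Y_{k-1}\|+\rho),
$$
with constants that do not depend on $\rho$. Now consider
$$
\|Y_k\|^2-\|Y_{k-1}\|^2=2Y_{k-1}^\top\Delta+\|\Delta\|^2 .
$$
By Eq.~(\ref{eq:norm}), its conditional mean is at most $C_0(\|Y_{k-1}\|^2+\rho^2)/d$, where $C_0$ does not depend on $\rho$. Its $L^3$-norm is at most $C/d$. For the first term this follows from $\|Y_{k-1}\|\leqslant r/2$ and $\sqrt{Kd}=d$, and for the second from Eq.~(\ref{eq:norm}).

Let $(M_k)$ be the martingale formed by the centered increments of $\|Y_k\|^2$, and let $M_\ast=\max_{k\leqslant d}|M_k|$. The Burkholder--Davis--Gundy and Minkowski inequalities give
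$$
\|M_\ast\|_{L^3}\leqslant C\Big(\sum_{k=1}^d\|M_k-M_{k-1}\|_{L^3}^2\Big)^{1/2}\leqslant C/\sqrt d .
$$
Moreover, $\|Y_k\|^2\leqslant C_0\rho^2+M_\ast+(C_0/d)\sum_{j<k}\|Y_j\|^2$. Gr\"onwall's lemma then gives
$$
\|Y_d\|^2\leqslant e^{C_0}(C_0\rho^2+M_\ast).
$$
We now fix $\rho\in(0,1]$ such that $C_0e^{C_0}\rho^2\leqslant r^2/32$. By Markov's inequality, for every $z\in\Omega$,
\begin{equation}
\label{eq:pointwise}
\Prob\big(\|Y_d(z)\|\geqslant r/4\big)\leqslant\Prob\big(M_\ast\geqslant e^{-C_0}r^2/32\big)\leqslant Cd^{-3/2}.
\end{equation}

\paragraph{All values of $z$.} Let $D_k$ be the derivative of $X_k(z)$ in $t$ or in $\sigma$. Its increment is $G'[D_{k-1}]$ plus the corresponding derivative of $G$. Before time $\tau$ we have $\|X_k\|\leqslant r/\rho$, so this increment has size $C(\|D_{k-1}\|+1)$. Lemma~\ref{lem:moments} gives $\|D_d(z)\|_{L^6}\leqslant C$.

View $\Omega$ as a bounded convex subset of $\rb^4$, and let $\nabla Y_d$ be the Jacobian of $z\mapsto Y_d(z)$. Then $\E\int_\Omega\|\nabla Y_d\|^6\leqslant C$, so the event
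$$
\mathcal{E}=\Big\{\int_\Omega\|\nabla Y_d\|^6\leqslant\sqrt d\Big\}
$$
has probability at least $1-C/\sqrt d$. Morrey's inequality states that every real $C^1$ function $w$ on $\Omega$ satisfies
$$
|w(z)-w(z')|\leqslant C\|z-z'\|^{1/3}\Big(\int_\Omega\|\nabla w\|^6\Big)^{1/6}.
$$
We apply it to $v^\top Y_d$ for all unit $v$. On $\mathcal{E}$, this gives $\|Y_d(z)-Y_d(z')\|\leqslant Cd^{1/12}\|z-z'\|^{1/3}$.

On $\mathcal{E}\cap\{\tau\leqslant d\}$, there is a point $z_0\in\Omega$ with $\|Y_d(z_0)\|>r/2$. Thus $\|Y_d\|\geqslant r/4$ at all points of $\Omega$ within distance $cd^{-1/4}$ of $z_0$. By convexity of $\Omega$, these points form a set of volume at least $c/d$. On the other hand, by Eq.~(\ref{eq:pointwise}), the set $\{z : \|Y_d(z)\|\geqslant r/4\}$ has expected volume at most $Cd^{-3/2}$. Markov's inequality gives $\Prob(\mathcal{E},\tau\leqslant d)\leqslant C/\sqrt d$, which proves Eq.~(\ref{eq:exit}).

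\paragraph{Definition of $\Psi$.} Let
$$
\Psi(z)=\E\big[\varphi(X_d(z))\,1_{\tau>d}\big].
$$
It is an average of holomorphic functions bounded by one, so it is holomorphic on $\Omega$ and bounded by one. For $z\in[-R,R]^2$, Eq.~(\ref{eq:exit}) gives $|\Psi(z)-E_d(z)|\leqslant C/\sqrt d$. Together with Eq.~(\ref{eq:concentration}) and Eq.~(\ref{eq:universal}), this proves the first claim.

For $\sigma=0$, Eq.~(\ref{eq:recursion}) is the Euler scheme for the Lipschitz field $-F$, so $E_K(t,0)\to\varphi(x(t))$ as $K\to\infty$. Passing to the limit in Eq.~(\ref{eq:universal}) proves the second claim.

\section{Proofs of Prop.~\ref{prop:weights} and Prop.~\ref{prop:main} (extrapolation)}
\label{app:weights}

\subsection{Construction of the weights}

\paragraph{Change of variable.} Write $b-a=sD$, with $s\in\{-1,1\}$ and $D\in[0,2R]$. Define
$$
\nu=1-e^{-1-2D/\rho}, \qquad \chi(w)=-\frac\rho2\log(1-\nu w), \qquad \omega=\frac{1-e^{-2D/\rho}}{\nu}.
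$$
Then $\chi(0)=0$, $\chi(\omega)=D$, and $0\leqslant\omega\leqslant 1-(1-e^{-1})e^{-2D/\rho}\leqslant\kappa$. For $|w|<1$, we have
$$
|\im\chi(w)|<\pi\rho/4 \qquad\mbox{and}\qquad -\rho/2<\re\chi(w)<D+\rho/2 .
$$
Since $1/4+\pi^2/16<1$, the point $a+s\chi(w)$ belongs to $\mathcal{U}$.

For a power series $p(y)=\sum_l p_ly^l$, let $\mathcal{C}(p)$ be the value at $\omega$ of the Taylor polynomial of degree $q$ of $w\mapsto p(s\chi(w))$. Since $\chi(0)=0$ and $\chi$ has non-negative Taylor coefficients,
$$
\mathcal{C}(p)=\sum_{l=0}^qc_lp_l, \qquad\mbox{with } |c_l|\leqslant\chi(\omega)^l\leqslant(2R)^l .
$$
The function $w\mapsto\psi(a+s\chi(w))$ is bounded by one on the unit disc, and so are its Taylor coefficients. Hence
\begin{equation}
\label{eq:truncation}
|\mathcal{C}(\psi(a+\cdot))-\psi(b)|\leqslant\kappa^{q+1}/(1-\kappa).
\end{equation}

\paragraph{Interpolation.} Let $\Lambda_1,\dots,\Lambda_{2q}$ be the Lagrange polynomials for the nodes $jH/(2q)$, and define
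$$
\beta_j=\mathcal{C}(\Lambda_j).
$$
Let $p$ have degree less than $2q$ and be bounded by one at the nodes. Newton's formula reads
$$
p(y)=\sum_{j=0}^{2q-1}\delta_j\binom{2qy/H-1}{j},
$$
where the finite differences satisfy $|\delta_j|\leqslant 2^j$. For complex $y$ with $|y|\leqslant H$, the binomial coefficient has modulus at most $\binom{2q+j}{j}\leqslant 2^{2q+j}$, so $|p(y)|\leqslant 64^q$. Cauchy's estimate gives $|p_l|\leqslant 64^qH^{-l}$, and therefore $|\mathcal{C}(p)|\leqslant 2(128R/H)^q$. Choosing the signs of the $\beta_j$ as values at the nodes proves the bound on $\sum_j|\beta_j|$.

Now let $p$ be the Taylor polynomial of degree $2q-1$ of $\psi(a+\cdot)$. Then
$$
\sum_j\beta_j\,p\big(jH/(2q)\big)=\mathcal{C}(p)=\mathcal{C}(\psi(a+\cdot)).
$$
At the nodes, $p$ and $\psi(a+\cdot)$ differ by at most $2(H/\rho)^{2q}$. The resulting error is at most
$$
4(128RH/\rho^2)^q\leqslant 4\cdot 2^{-q}\leqslant 4\kappa^q .
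$$
With Eq.~(\ref{eq:truncation}), this proves Prop.~\ref{prop:weights}.

\subsection{Error of the prediction}

Note that $Q-1=\log n/\log(2d/n)\leqslant\log_2n$. For constants $c_1,c_2\in(0,1)$ chosen below, take
$$
q=\lfloor c_2(Q-1)\rfloor, \qquad q'=\lfloor c_1q\rfloor, \qquad N=\Big\lfloor\frac{H_0^2\,n}{16q^2}\Big\rfloor .
$$
If $q'=0$, then $Q\leqslant C$. If $q'\geqslant 1$ and $N=0$, then $n\leqslant C\log^2n$, and again $Q\leqslant C$. In both cases we make no run, and $\hat y=0$ satisfies the claim because $|\varphi|\leqslant 1$.

Otherwise, $N\geqslant H_0^2n/(32q^2)$. Since $\sigma_i\in[1,2]$, we have
$$
N\leqslant K_j\leqslant n, \qquad\mbox{and}\qquad c\sqrt{n/d}\leqslant H_i\leqslant H_0 .
$$
Run $(i,j)$ has training time $jH_i/(2q)$ and noise level $\sigma_i$. By Prop.~\ref{prop:law},
$$
\big\|y_{ij}-\Psi\big(jH_i/(2q),\sigma_i\big)\big\|_{L^2}\leqslant C/\sqrt N\leqslant Cq/\sqrt n .
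$$
Apply Prop.~\ref{prop:weights} to each $\Psi(\cdot,\sigma_i)$, and then to $\Psi(t,\cdot)$. With $B_0=128R/H_0$, the triangle inequality gives
$$
\|\hat y(t,\sigma)-\Psi(t,\sigma)\|_{L^2}\leqslant C\kappa^{q'}+CB_0^{q'}\Big[\kappa^q+\Big(\frac{Cd}{n}\Big)^{q/2}\frac{q}{\sqrt n}\Big].
$$
No independence between the runs is used.

Choose $c_1$ such that $B_0^{c_1}\leqslant\kappa^{-1/2}$. For some constant $C_1\geqslant 2$, the right-hand side is then at most
$$
C\kappa^{q'}+C\kappa^{q/2}+C(C_1d/n)^{q/2}n^{-1/2}.
$$
Choose $c_2=1/(2\log_2C_1)$. As $C_1d/n\leqslant(2d/n)^{\log_2C_1}$ and $(2d/n)^{Q-1}=n$, we get $(C_1d/n)^{q/2}\leqslant n^{1/4}$. Since $n^{-1/4}\leqslant 2^{-(Q-1)/4}$, all three terms are at most $Ce^{-cQ}$.

Finally, by Prop.~\ref{prop:law}, each target in Prop.~\ref{prop:main} is within $C/\sqrt n\leqslant Ce^{-cQ}$ in $L^2$ of the corresponding value of $\Psi$. The number of runs is $4qq'\leqslant CQ^2$.

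\section{Proof of Prop.~\ref{prop:lower} (lower bound)}
\label{app:lower}

We use the method of two priors~\citep{lepski}. The priors are Gibbs measures of a random polynomial, and we compare them through a second-moment computation of the kind used for spiked Gaussian tensors~\citep{montanari}. Let
$$
p=\max\Big\{2,\Big\lceil\frac{\log d}{\log(d/n)}\Big\rceil\Big\}, \qquad \beta=\frac{2^{-p}}{10}.
$$
Then $d(n/d)^p\leqslant 1$. Since $n\leqslant d/64$, we also have $p\leqslant 3Q$ and $4^p\leqslant 16d^{1/3}$. In particular $e^{-\beta^2d/8}\leqslant 1/40$ for $d\geqslant d_0$.

\paragraph{The criterion.} Let $U$ be a $p$-linear form on $\rb^d$ with independent standard Gaussian coefficients, and write $U(x)=U[x,\dots,x]$. For unit vectors $u_i$ and $v_i$, we have
$$
\|u_1\otimes\cdots\otimes u_p-v_1\otimes\cdots\otimes v_p\|^2\leqslant\sum_i\|u_i-v_i\|^2 .
$$
The Sudakov--Fernique comparison with $\sum_i\zeta_i^\top u_i$, for independent standard Gaussian vectors $\zeta_i$, gives $\E\|U\|\leqslant p\sqrt d$. Define
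$$
\varphi(x)=4^{-p}\,e^{-p\,x^\top x}\,U(x)/\|U\| .
$$
If $\|\im x\|<1$ and $a=\|\re x\|$, then $|\varphi(x)|\leqslant[(1+a)e^{1-a^2}/4]^p\leqslant(e^{5/4}/4)^p\leqslant 1$. Moreover $g'=I$ and $\|v^\top\xi\|_{L^6}\leqslant 1+15^{1/6}\leqslant 3$, so (A) holds.

The flow is $x(t)=s\mu$, with $s=1-e^{-t}$. Thus
\begin{equation}
\label{eq:target}
\varphi(x(t))=(se^{-s^2}/4)^p\,U(\mu)/\|U\| .
\end{equation}

\paragraph{A reference prior.} Let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$, independently of $U$. The data enter the posterior only through
$$
S=n^{-1/2}\sum_{k=1}^n\xi_k\sim\mathcal{N}(\sqrt n\,\mu,I).
$$
Let $\mu'$ be a second draw from the posterior, independent of $\mu$ given $S$. The variables $d\mu_i\mu_i'$ are independent signs with mean
$$
\bar m=\E\tanh^2\big(\sqrt{n/d}\,S_1\big)\leqslant\frac nd\Big(1+\frac nd\Big)\leqslant\frac{2n}{d}.
$$
The Bayes risk for estimating $\mu$ is $1-\bar m\geqslant 1-2n/d$, as used in Section~\ref{sec:lower}.

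Let $Z=\sqrt d\,(\mu^\top\mu'-\bar m)$. By Hoeffding's lemma, $Z$ is sub-Gaussian with variance parameter one, so $\E e^{\lambda Z^2}\leqslant(1-2\lambda)^{-1/2}$ for $\lambda\in[0,1/2)$. Since $|\mu^\top\mu'-\bar m|\leqslant 2$,
$$
\beta^2d\,|\mu^\top\mu'|^p\leqslant\beta^2\,2^{p-1}\big(d\bar m^p+2^{p-2}Z^2\big)\leqslant\frac1{200}+\frac{Z^2}{800}.
$$
It follows that
\begin{equation}
\label{eq:second}
\E\exp\big(\beta^2d\,(\mu^\top\mu')^p\big)\leqslant e^{1/200}(1-1/400)^{-1/2}\leqslant 1+\frac1{100}.
\end{equation}

\paragraph{Two tilted priors.} From now on, $\E$ denotes expectation over $\mu$ and the data for fixed $U$, and $\E_U$ denotes expectation over $U$. Define
$$
W_\pm(\mu)=\exp\big(\pm\beta\sqrt d\,U(\mu)-\beta^2d/2\big), \qquad \bar W_\pm=\E[W_\pm(\mu)\mid S],
$$
and the sets $\mathcal{M}_\pm=\{\mu : \pm U(\mu)\geqslant\beta\sqrt d/2\}$.

The covariance of $U(\mu)$ and $U(\mu')$ is $(\mu^\top\mu')^p$. Hence $\E_U\bar W_\pm=1$, and $\E_U\E\,\bar W_\pm^2$ is the left-hand side of Eq.~(\ref{eq:second}). This gives $\E_U\E|\bar W_\pm-1|\leqslant 1/10$. For fixed $\mu$, tilting by $W_\pm$ turns the law of $\pm U(\mu)$ into $\mathcal{N}(\beta\sqrt d,1)$, so
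$$
\E_U\big[W_\pm(\mu)1_{\mu\notin\mathcal{M}_\pm}\big]\leqslant e^{-\beta^2d/8}\leqslant 1/40 .
$$
Therefore the quantity
$$
\Gamma(U)=\sum_\pm\Big(\E|\bar W_\pm-1|+\E\big[W_\pm(\mu)1_{\mu\notin\mathcal{M}_\pm}\big]\Big)
$$
has expectation at most $1/4$. By Markov's inequality, we can fix a non-zero $U$ such that $\Gamma(U)\leqslant 1/2$ and $\|U\|\leqslant 3p\sqrt d$.

\paragraph{Testing.} For any estimator $\hat y$, possibly randomized,
\begin{align*}
\E\big[W_+1_{\mu\in\mathcal{M}_+}1_{\hat y<0}\big]+\E\big[W_-1_{\mu\in\mathcal{M}_-}1_{\hat y\geqslant 0}\big]
&\geqslant\E\min\{\bar W_+,\bar W_-\}-\sum_\pm\E\big[W_\pm1_{\mu\notin\mathcal{M}_\pm}\big]\\
&\geqslant 1-\Gamma(U)\geqslant 1/2 .
\end{align*}
The total weight $\E W_++\E W_-$ is at most $2+\Gamma(U)\leqslant 5/2$. Thus either $\Prob_\mu(\hat y<0)\geqslant 1/5$ for some $\mu\in\mathcal{M}_+$, or $\Prob_\mu(\hat y\geqslant 0)\geqslant 1/5$ for some $\mu\in\mathcal{M}_-$. On the corresponding event, Eq.~(\ref{eq:target}) gives
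$$
|\hat y-\varphi(x(t))|\geqslant|\varphi(x(t))|\geqslant\frac{(se^{-s^2}/8)^p}{60p}\geqslant e^{-CQ},
$$
where we used $p\leqslant 3Q$.

\section{Proof of Prop.~\ref{prop:smoothing} (smoothing)}
\label{app:smoothing}

Let $\lambda\in(0,1)$. We mark smoothed quantities with a superscript $\lambda$ and drop the index $\xi$. In this appendix, $C$ depends only on $(m,B,R)$.

\paragraph{The smoothed problem satisfies (A).} The Gaussian convolution of a function with polynomial growth is entire. Taking the modulus of the Gaussian kernel shows that $|w^\lambda(y)|\leqslant\|w\|_\infty\exp(\|\im y\|^2/(2\lambda^2))$ for every bounded $w$ and $y\in\cb^m$. We apply this to $h$ and to the Hessian of $\ell$, which exists almost everywhere and has norm at most $B$:
\begin{equation}
\label{eq:growth}
|h^\lambda(y)|\leqslant e^{\|\im y\|^2/(2\lambda^2)}, \qquad \|(\ell^\lambda)''(y)\|\leqslant Be^{\|\im y\|^2/(2\lambda^2)} .
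\end{equation}
Take $r=\lambda/(3B)$. For $\|\im x\|<r$, Assumption (B) gives $\E\exp(9\|A\im x\|^2/\lambda^2)\leqslant 2$. Hence $\varphi^\lambda$ is holomorphic on $\mathcal{T}$ and $|\varphi^\lambda|\leqslant 2$. By H\"older's inequality,
$$
\|v^\top(g^\lambda)'(x,\xi)u\|_{L^6}\leqslant 2^{1/18}B\,\|Av\|_{L^{18}}\|Au\|_{L^{18}}\leqslant C .
$$
On $\rb^m$ we have $\|(\ell^\lambda)'-\ell'\|\leqslant B\lambda\sqrt m$, so that
$$
\|v^\top g^\lambda(0,\xi)\|_{L^6}\leqslant\|Av\|_{L^{12}}\,B(1+\sqrt m)\leqslant C .
$$
Thus (A) holds for $g^\lambda$ and $\varphi^\lambda/2$. The factor $2$ is harmless because Eq.~(\ref{eq:estimator}) is linear.

The two-layer networks of Section~\ref{sec:length} satisfy Eq.~(\ref{eq:growth}) without any smoothing, for some $\lambda$ and up to constant factors. The same computation shows that they satisfy (A).

\paragraph{Effect of smoothing.} For real $x$ and $y$ and a unit vector $v$,
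$$
|v^\top(g(x,\xi)-g^\lambda(y,\xi))|\leqslant B\|Av\|\big(\|A(x-y)\|+\lambda\sqrt m\big),
$$
and the right-hand side has $L^6$-norm at most $C(\|x-y\|+\lambda)$. Run SGD on both problems with the same observations, and let $Z_k$ be the difference of the iterates. For the targets under consideration, $\gamma\leqslant R/K$ and $\gamma\leqslant R/\sqrt{Kd}$. The increments of $Z_k$ therefore have size $C(\|Z_{k-1}\|+\lambda)$, and Lemma~\ref{lem:moments} gives $\|Z_K\|_{L^2}\leqslant C\lambda$. By Gr\"onwall's lemma, the two flows also differ by at most $C\lambda$ on $[0,R]$.

On $\rb^d$, the function $\varphi$ is $C$-Lipschitz and $|\varphi-\varphi^\lambda|\leqslant B\lambda\sqrt m$. The targets of the two problems thus differ by at most $C\lambda$ in $L^2$.

\paragraph{Choice of parameters.} Fix $\lambda$ so that $C\lambda\leqslant\varepsilon/2$. This fixes the constants in Prop.~\ref{prop:main}, whose error is then at most $\varepsilon/2$ once $Q\geqslant Q_0$, for some $Q_0\geqslant 1$ depending only on $(\varepsilon,R,m,B)$. Since $|h^\lambda|\leqslant 1$ on $\rb^m$, the $n$ test observations give the required measurement precision. With $\eta=1/(2Q_0)$ and $n=\lceil d^{1-\eta}\rceil$, we have
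$$
Q\geqslant\frac{\log(2d)}{\log 2+\eta\log d}\geqslant Q_0
$$
for all large enough $d$, which concludes the proof.

\end{document}
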